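# A counting proof that the CKR relaxation dominates the bidirected relaxation for Multiway Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of Multiway Cut consists of an undirected graph with non-negative edge costs and $k$ terminals. A solution is a set of edges that meets every path between two terminals, and one seeks the cheapest solution.

Chekuri, Gupta and Kumar proved that, under every ordering of the terminals, the value of Vazirani's bidirected relaxation is at most that of the simplex relaxation of Călinescu, Karloff and Rabani. We give a short counting proof of this theorem. It uses only the definitions of the two relaxations and the fact that a sequence which ends higher than it starts must go up somewhere.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with edge costs $c_e\ge 0$, and let $S\subseteq V$ be a set of $k$ *terminals*. A *multiway cut* is a set of edges whose deletion leaves no two terminals in the same component. The Multiway Cut problem asks for the least cost $\mathsf{OPT}$ of such a set.

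The problem is NP-hard already for three terminals [7]. Călinescu, Karloff and Rabani [2] approximated it within $1.5-1/k$ by means of a linear program, here called CKR, that places the vertices in a simplex. For large $k$, the integrality gap of this program is now known to lie between $1.2325$ [3] and $1.2787$ [1].

Vazirani [9, Exercise 19.7 and Chapter 30] suggested another relaxation, here called BiDir, and asked how the two compare. In BiDir the terminals are ordered, each edge becomes two opposite arcs, and only paths from an earlier terminal to a later one are required to be long. Chekuri, Gupta and Kumar [4, Theorem 4.1] answered the question: for every instance and every ordering,

$$\mathsf{BiDir}\le\mathsf{CKR}.$$

They give two proofs, and we know of no later one. The first starts from a reduction in [2], which subdivides edges until the ends of each edge differ in at most two coordinates. It orients these *aligned* edges, and then verifies the path constraints by a case analysis of how partial sums of coordinates change along an arc. A referee's shorter version of that verification is their Lemma 4.4. The second proof combines a metric description of CKR from [2] with a characterization of the metrics that dominate a solution of BiDir, their Lemma 3.5.

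This note contains the following.

- A proof of the inequality in full generality (Section 3). We replace each vertex by labeled tokens, match the tokens across each edge, and count. The proof needs no subdivision, no partial sums or case analysis on coordinates, and no metric characterization.
- A proof, with the same tokens, that $\mathsf{CKR}=\mathsf{OPT}$ when $G-S$ is a forest (Section 4). For trees this is stated in [4, Section 5], where the proof is omitted as technical. We use it to recheck the example of [4] in which the inequality is strict under every ordering.

The ingredients have earlier sources. Charging a change of label to the arc that points toward the larger label is the orientation rule in the first proof of [4], and our mismatched pairs of tokens take the place of its aligned edges. The matching across an edge is the classical maximal coupling, which underlies the earthmover LP of Chekuri, Khanna, Naor and Zosin [5]. Chekuri and Madan [6, Section 3.1] obtain arc lengths from couplings of labels in their work on directed multicut. Reading a rational LP solution as an integral solution on a finite cover of the graph is an idea from coding theory and graphical models; see Vontobel and Koetter [10] and Ruozzi and Tatikonda [8, Theorem VII.2]. Our contribution is the observation that, on such a cover, the comparison of the two relaxations becomes a count. No result of these papers is used in our proofs.

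## 2 Notation and Preliminaries

Fix an ordering $s_1,\dots,s_k$ of the terminals. Each edge $e=\{u,v\}$ gives two arcs $(u,v)$ and $(v,u)$, both of cost $c_e$. For arc lengths $x$ and a directed path $P$, write $x(P)=\sum_{a\in P}x(a)$. The bidirected relaxation is

$$
\begin{array}{rll}
\mathsf{BiDir}\;=\;\min & \displaystyle\sum_{e=\{u,v\}\in E}c_e\,\bigl(x(u,v)+x(v,u)\bigr)\\[2mm]
\text{s.t.} & x(P)\ge 1 & \text{for each directed path $P$ from $s_i$ to $s_j$ with } i<j,\\
& x\ge 0 .
\end{array}
$$

A feasible solution of CKR gives each vertex $u$ non-negative numbers $z(u,1),\dots,z(u,k)$ with sum $1$, where $z(s_i,i)=1$ for each $i$. Its cost is

$$
\operatorname{cost}(z)=\sum_{e\in E}c_e\,\mu_e,\qquad\text{where}\quad \mu_{\{u,v\}}=\frac12\sum_{t=1}^k|z(u,t)-z(v,t)| .
$$

We write $\mathsf{CKR}$ for the minimum cost. Reordering the terminals only permutes the coordinates, so this value does not depend on the ordering. The cost is continuous and rational points are dense in the simplex. Hence $\mathsf{CKR}$ is also the infimum of $\operatorname{cost}(z)$ over *rational* feasible $z$.

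## 3 Comparing the Two Relaxations

**Theorem 3.1 (Chekuri, Gupta & Kumar)** *For every instance of* Multiway Cut *and every ordering of its terminals, $\mathsf{BiDir}\le\mathsf{CKR}$. Consequently, the integrality gap of* BiDir *is at least that of* CKR.

**Proof:** Let $z$ be a rational feasible solution of CKR, with common denominator $N$. It suffices to find a feasible solution $x$ of BiDir with the same cost.

*Tokens.* Put $N$ tokens on each vertex $u$, of which $Nz(u,t)$ carry the label $t$. Thus every token on $s_i$ carries the label $i$. For each edge $e=\{u,v\}$, match the tokens on $u$ with those on $v$, first pairing equal labels for as long as possible and then pairing the rest arbitrarily. The first stage leaves $\sum_t N|z(u,t)-z(v,t)|=2N\mu_e$ tokens, so exactly $N\mu_e$ pairs have unequal labels.

*Lengths.* Say that a matched pair *rises* on the arc $(u,v)$ if its token on $v$ has a larger label than its token on $u$. Set

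$$x(u,v)=\frac1N\cdot\#\{\text{pairs that rise on }(u,v)\}.$$

A pair with unequal labels rises on exactly one of the two arcs, and a pair with equal labels rises on neither. So $x(u,v)+x(v,u)=\mu_e$, and $x$ has the same cost as $z$.

*Paths.* Let $P$ be a directed path from $s_i$ to $s_j$ with $i<j$. The matchings along $P$ link the tokens on $P$ into $N$ disjoint chains. Each chain starts with label $i$ and ends with label $j>i$, so it contains a pair that rises on an arc of $P$. There are therefore at least $N$ such pairs, which says that $x(P)\ge1$.

The statement on integrality gaps follows because the two relaxations are measured against the same $\mathsf{OPT}$. ∎

## 4 Forests and Strict Inequality

The proof of Theorem 3.1 is complete, and this section only supplements it. Chains of tokens can be followed through a forest just as well as along a path. This gives the next proposition, an instance of the familiar exactness of locally consistent relaxations on trees (see [11]).

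**Proposition 4.1** *If $G-S$ is a forest, then $\mathsf{CKR}=\mathsf{OPT}$.*

**Proof:** Given a multiway cut, label the component of $s_i$ with $i$ and all components without a terminal with $1$. This is a $0/1$ solution of CKR of no greater cost, so $\mathsf{CKR}\le\mathsf{OPT}$.

Conversely, take a rational feasible $z$, with tokens and matchings as in Section 3. In each tree of $G-S$, number the tokens on one vertex from $1$ to $N$, and carry the numbers through the tree along the matchings. For $r=1,\dots,N$, give each non-terminal the label of its $r$th token, and give $s_i$ the label $i$. The edges whose ends receive different labels form a multiway cut $C_r$.

An edge $e$ belongs to as many of the cuts $C_r$ as it has pairs with unequal labels, namely $N\mu_e$. For edges of $G-S$ this holds by the numbering. For the other edges it holds because all tokens on a terminal have the same label. So the average cost of $C_1,\dots,C_N$ is $\operatorname{cost}(z)$, and $\mathsf{OPT}\le\operatorname{cost}(z)$. ∎

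The following example, including its fractional solutions, comes from [4, Theorems 3.1 and 4.5].

**Theorem 4.2 (Chekuri, Gupta & Kumar)** *There is an instance with four terminals on which $\mathsf{CKR}=\mathsf{OPT}=9$, while $\mathsf{BiDir}=8.5$ under every ordering.*

**Proof:** For each of the three ways to split the terminals into two pairs, add two new adjacent vertices, one joined to the first pair and one to the second. The graph is a union of three trees that share only the terminals. All edges have cost $1$. The construction is symmetric in the terminals, so it is enough to consider one ordering.

A multiway cut must break each tree into at least four pieces, and so contains at least three edges of each. The nine edges at $s_1,s_2,s_3$ do form a multiway cut. Hence $\mathsf{OPT}=9$, and $\mathsf{CKR}=9$ by Proposition 4.1.

Let $T$ be the tree in which $u$ is joined to $s_1,s_3$ and $v$ is joined to $s_2,s_4$. Give length $1/2$ to its five arcs

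$$(s_1,u),\quad (u,s_3),\quad (s_2,v),\quad (v,s_4),\quad (u,v).$$

Each of the six paths in $T$ from an earlier terminal to a later one contains at least two of these arcs. In the other two trees, give length $1$ to the arcs leaving $s_1,s_2,s_3$. All remaining arcs get length $0$.

Any path from $s_i$ to $s_j$ with $i<j$ breaks at terminals into segments, each inside one tree. Some segment runs from an earlier terminal to a later one, and it has length at least $1$. So these lengths are feasible, and $\mathsf{BiDir}\le 2.5+3+3=8.5$.

For the reverse inequality, take the six paths in $T$ just mentioned and omit the one from $s_1$ to $s_4$. The remaining five use each arc at most twice, so every feasible solution puts total length at least $2.5$ on $T$. In each of the other two trees, the three paths from $s_i$ to $s_{i+1}$ are arc-disjoint, so the total length there is at least $3$. ∎

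## 5 Discussion

The proof of Theorem 3.1 is the usual argument that BiDir is a relaxation, carried out on an $N$-fold cover of $G$. The tokens and matchings form the cover, the pairs with unequal labels form an integral cut in it, and each constraint of BiDir concerns a path, which lifts to $N$ disjoint paths. The ordering of the terminals plays no part in building the cover. It only decides which of the two arcs pays for each cut pair.

Two further questions are raised in [4]: the exact integrality gap of BiDir, and the complexity of finding the ordering that maximizes its value. The argument here does not address them.
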